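# Optimal Excitation Levels and Error Constants for Kernel Regression in Continuous Time

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how good the constants in persistently excited kernel regression can be when the approximating subspace is chosen freely. The native space is a Sobolev space $H^s$ in dimension $d\ge2$, with $s>d/2$, and the data come from a precompact trajectory of a smooth autonomous flow.

If the orbit closure contains no equilibrium, the best excitation level of an $N$-dimensional subspace over windows of fixed length has order $N^{d-2s}/M(1/N)$. Here $M(h)$ is the packing number of the orbit closure. A single infinite dimensional subspace, equipped with a weaker spectral norm, attains this order for every $N$.

For a dense trajectory of a volume preserving Anosov flow, the best level over windows of length $\Delta\ge1$ has order $(\min\{\Delta,\log N\}/N)^{2s}$. For these flows, the best asymptotic error constant that is valid along all trajectories has order $N^{(d-1)/2}(\log N)^{-d/2}$ in the native norm. Regression attains this order, and no estimator improves it.

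Finally, spaces of kernel translates centered in the orbit closure have exponentially small excitation levels, provided that the flow is analytic, the kernel is analytic off the diagonal, and the orbit closure contains two closed orbits.

## 1 Introduction

### 1.1 Motivation

Powell, Guo, Paruchuri, Burns, Estes, and Kurdila [1] study the recovery of a function in a reproducing kernel Hilbert space, or native space, from its values along a trajectory. Their error bound assumes a persistency of excitation (PE) condition on the subspace in which the estimate is sought. The dependence of the PE constants on that subspace is left undetermined. They also ask for a PE subspace that is as large as possible, preferably of infinite dimension. We treat both questions for Sobolev native spaces and smooth flows.

Earlier work mostly starts from a given subspace. For spaces of kernel translates, PE follows if the trajectory visits a small neighborhood of every center for long enough in every window [2, 3]. Its consequences for convergence and its relation to positive limit sets are studied in [4, 5]. Brivadis, Chaillet, and Auriol [6] note that PE in infinite dimensions requires a weaker norm, and they give a sinusoidal example in $\ell^2$. For a given subspace and given measurements, the best error constant of any estimator is the reciprocal of an inf-sup constant [7, 8]. We know of no earlier result that optimizes these quantities over the subspace, uniformly over the windows of a flow.

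### 1.2 Problem Description

The state space $X$ is either $\mathbb R^d$ or a compact connected Riemannian manifold without boundary, of dimension $d\ge2$. The kernel $\mathfrak K$ has native space $\mathcal H=H^s(X)$, $s>d/2$, with an equivalent norm $\|\cdot\|$. Matérn kernels are examples. A smooth vector field $F$ generates a flow $f_t$, and the trajectory $\phi(t)=f_tx_0$, $t\ge0$, has compact closure $S$. We observe $G(\phi(t))$ without noise for an unknown $G\in\mathcal H$.

Let $\mathcal V\subseteq\mathcal H$ be a closed subspace with orthogonal projection $\Pi_{\mathcal V}$, and fix $\gamma>0$. The regression estimate $\hat g_{\mathcal V}(t)$ minimizes
$$\int_0^t|(G-g)(\phi(\tau))|^2d\tau+\gamma\|g\|^2$$
over $g\in\mathcal V$. Set $T_\phi(a,b)=\int_a^b\mathfrak K_{\phi(\tau)}\otimes\mathfrak K_{\phi(\tau)}\,d\tau$. The PE condition of [1] requires constants $\gamma_1,\gamma_2,\Delta>0$ such that
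$$\gamma_1\|g\|_{\mathcal V}^2\le\langle T_\phi(t,t+\Delta)g,g\rangle=\int_t^{t+\Delta}g(\phi(\tau))^2d\tau\le\gamma_2\|g\|_{\mathcal V}^2\tag{1}$$
for all $t\ge0$ and $g\in\mathcal V$. Unless stated otherwise, $\|\cdot\|_{\mathcal V}$ is the native norm, and the upper inequality is then automatic.

We define the *excitation level* and its optimal value by
$$\alpha(\mathcal V,\Delta)=\inf_{t\ge0}\ \inf_{v\in\mathcal V,\ \|v\|=1}\frac1\Delta\int_t^{t+\Delta}v(\phi(\tau))^2d\tau,\qquad \alpha_N(\Delta)=\sup_{\dim\mathcal V=N}\alpha(\mathcal V,\Delta).$$
Thus $\alpha(\mathcal V,\Delta)$ is the best value of $\gamma_1/\Delta$, and $\mathcal V$ is PE if it is positive for some $\Delta$. With $\alpha=\alpha(\mathcal V,\Delta)>0$ and $\bar{\mathfrak K}^2=\sup_x\mathfrak K(x,x)$, the main estimate of [1] reads
$$\|\hat g_{\mathcal V}(t)-\Pi_{\mathcal V}G\|\le\frac{\bar{\mathfrak K}^2t}{\alpha t+\gamma}\|(I-\Pi_{\mathcal V})G\|+\frac{\gamma}{\alpha t+\gamma}\|\Pi_{\mathcal V}G\|,\qquad t\in\Delta\mathbb N.\tag{2}$$

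An *estimator* is any rule, linear or not, that produces $\hat g(t)\in\mathcal H$ from the observations up to time $t$. It may use knowledge of $\phi$ and $\mathcal V$. Its *error constant* along $\phi$, relative to $\mathcal V$, is the least $K\ge1$ such that
$$\limsup_{t\to\infty}\|\hat g(t)-\Pi_{\mathcal V}G\|\le K\|(I-\Pi_{\mathcal V})G\|\quad\text{for all }G\in\mathcal H.\tag{3}$$
It is infinite if there is no such $K$. We write $K(\mathcal V,\phi)$ for the error constant of the regression estimate.

We also consider recovery from one window. Let $K_\Delta(\mathcal V)$ be the infimum of the $K\ge1$ with the following property: for every $t\ge0$, some map $\mathcal A:\mathcal H\to\mathcal H$ that depends only on the values on $\phi([t,t+\Delta])$ satisfies
$$\|\mathcal A(G)-\Pi_{\mathcal V}G\|\le K\|(I-\Pi_{\mathcal V})G\|\quad\text{for all }G\in\mathcal H.\tag{4}$$

### 1.3 Summary of New Results

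Let $M(h)$ be the largest number of points of $S$ with mutual distances at least $h$. The first result, Theorem 1, assumes no regularity of $S$. If $S$ contains no equilibrium, then for each fixed $\Delta>0$,
$$\alpha_N(\Delta)\asymp\frac{N^{d-2s}}{M(1/N)},\qquad\inf_{\dim\mathcal V=N}K_\Delta(\mathcal V)\asymp\Big(\frac{M(1/N)}N\Big)^{1/2}.$$
Under the same hypothesis, Theorem 2 constructs an infinite dimensional subspace on which (1) holds in a weaker spectral norm. Its spectrum has the slowest possible order of decay.

The second result concerns longer windows. For a dense trajectory of a volume preserving Anosov flow, Theorem 3 gives
$$\alpha_N(\Delta)\asymp\Big(\frac{\min\{\Delta,\log N\}}N\Big)^{2s}$$
uniformly in $N\ge2$ and $\Delta\ge1$. Windows of unlimited length therefore gain only a power of $\log N$. The limiting factor $\bar{\mathfrak K}^2/\alpha$ in (2) is at least of order $(N/\log N)^{2s}$, for every subspace and every window.

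Theorem 4 shows how far this factor can be lowered for the same flows. Among all $N$-dimensional subspaces and all estimators, the best error constant that is valid along every trajectory has order
$$K_N^*=N^{(d-1)/2}(\log N)^{-d/2}.$$
Regression in a suitable subspace attains this order.

Finally, Theorem 5 treats the spaces of kernel translates used in [1]. Suppose that the flow is analytic, the kernel is analytic off the diagonal, and $S$ contains two closed orbits. Then the excitation level is exponentially small in $N$, for every window and every choice of $N$ centers in $S$.

### 1.4 Notation, Symbols, and Background

We put $\sigma=s-d/2$ and fix an integer $r>s$. Balls $B(x,h)$ are closed, and a closed orbit is a nonconstant periodic orbit. We write $\mathcal H_S$ for the closed span of $\{\mathfrak K_x:x\in S\}$ and $\Pi_S$ for the orthogonal projection onto it. If $X=\mathbb R^d$, we modify $F$ away from $S$ so that it has compact support.

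The constants in $\lesssim$ and $\asymp$ may depend on $X,\mathcal H,F,S$, and in Section 3 on $\Delta$. They never depend on $N$ or $\mathcal V$. Volume comparison gives $M(h)\asymp M(2h)$ for $h\le1$.

By continuity, the infimum defining $\alpha(\mathcal V,\Delta)$ is unchanged if the windows may start at any point of $S$. Averaging over the starting point, or splitting a long window, gives
$$\int v^2d\mu\ge\alpha(\mathcal V,\Delta)\|v\|^2,\qquad\alpha(\mathcal V,\Delta')\ge\tfrac12\alpha(\mathcal V,\Delta).\tag{5}$$
These hold for $v\in\mathcal V$, every invariant probability measure $\mu$ on $S$, and $\Delta'\ge\Delta$. The standard facts (S1)–(S3), (A1)–(A5), and (G) used below are stated in the Appendix.

## 2 Regression over Orbit Segments

### 2.1 The Limit of the Regression Estimate

Let $\mu_t=t^{-1}\int_0^t\delta_{\phi(\tau)}d\tau$. Part (b) of the next lemma is the usual two point argument of optimal recovery; compare [8].

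**Lemma 1.** *Let $\mathcal V\ne\{0\}$ be finite dimensional.*

*(a) Suppose that $\mathcal V$ is PE, $t_k\to\infty$, and $\mu_{t_k}\to\mu$ weakly. Then $\hat g_{\mathcal V}(t_k)\to\Pi^\mu G$, where $\Pi^\mu:\mathcal H\to\mathcal V$ is the $L^2(\mu)$-orthogonal projection. Moreover, $K(\mathcal V,\phi)\le\sup_\mu\|\Pi^\mu\|_{\mathcal H\to\mathcal H}$, where $\mu$ ranges over the invariant probability measures on $S$.*

*(b) Suppose that a unit vector $v\in\mathcal V$ agrees with $G\in\mathcal H$ on a set $\Gamma$. If $\mathcal A$ depends only on values on $\Gamma$ and satisfies (4) with $K\ge1$, then $2K\|G\|\ge1$. The same holds for the constant in (3) if the trajectory lies in $\Gamma$.*

**Proof.** The limit $\mu$ is invariant, so (5) shows that $\int uv\,d\mu$ is an inner product on $\mathcal V$. We can therefore pass to the limit in the normal equations
$$\int\hat g_{\mathcal V}(t)\,v\,d\mu_t+\frac\gamma t\langle\hat g_{\mathcal V}(t),v\rangle=\int Gv\,d\mu_t,\qquad v\in\mathcal V.$$
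The bound on $K$ follows from weak compactness and the identity $\Pi^\mu G-\Pi_{\mathcal V}G=\Pi^\mu(I-\Pi_{\mathcal V})G$.

In (b) we have $\mathcal A(v)=\mathcal A(G)$, and hence
$$1\le\|v-\mathcal A(v)\|+\|\mathcal A(G)-\Pi_{\mathcal V}G\|+\|\Pi_{\mathcal V}G\|\le(K+1)\|G\|.$$
For (3), apply the first inequality at each time and take the upper limit. ∎

### 2.2 An Obstruction for Every Subspace

The next lemma says that no subspace can be well observed from all members of a widely spread family of short curves.

**Lemma 2.** *There is a constant $C_0\ge1$ with the following property. Let $\dim\mathcal V=N$, $L\ge1$, and $h=C_0L/N\le1$. Let $\Gamma$ be a random orbit segment of duration at most $L$, carrying a probability measure $\mu_\Gamma$. Set*
$$p_h=\sup_x\mathbb P\{\Gamma\cap B(x,h)\neq\emptyset\},\qquad q_h=\sup_x\mathbb E\,\mu_\Gamma(B(x,h)).$$

*(a) For some realization $\Gamma$ and some unit vector $v\in\mathcal V$, we have $\int v^2d\mu_\Gamma\lesssim h^{2\sigma}q_h$.*

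*(b) For some realization $\Gamma$, some unit vector $v\in\mathcal V$ agrees on $\Gamma$ with a function $G\in\mathcal H$ such that $\|G\|^2\lesssim p_h$.*

**Proof.** We use the wavelets $\psi_\lambda,\tilde\psi_\lambda$ of (S1). Let $j_0\ge0$ be the least integer with $C_w2^{-j_0}\le h$. Call an index *coarse* if its level is less than $j_0$, and *fine* otherwise. Each fine wavelet is supported in a ball of radius $h$.

A segment $\Gamma$ is covered by $O(L2^j)$ balls of radius $2^{-j}$. It therefore meets the supports of $O(L2^{j_0})=O(N/C_0)$ coarse wavelets. Fix $C_0$ so that this number is at most $N/2$. Let $\mathcal V_\Gamma\subseteq\mathcal V$ be the subspace on which the corresponding coefficients $\langle v,\tilde\psi_\lambda\rangle$ vanish. Then $\dim\mathcal V_\Gamma\ge N/2$.

Put $w_\lambda=\|\Pi_{\mathcal V}\tilde\psi_\lambda\|^2$. Summing the coefficient bound in (S1) over an orthonormal basis of $\mathcal V$ gives $\sum w_\lambda\lesssim N$.

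Suppose that $Z_\lambda(\Gamma)\ge0$ and $\mathbb EZ_\lambda\le\bar Z$ for all fine $\lambda$. Some realization then has $\sum_{\rm fine}Z_\lambda w_\lambda\lesssim N\bar Z$. Averaging over an orthonormal basis of $\mathcal V_\Gamma$ produces a unit vector $v\in\mathcal V_\Gamma$ with
$$\sum_{\rm fine}Z_\lambda\langle v,\tilde\psi_\lambda\rangle^2\le\frac2N\sum_{\rm fine}Z_\lambda w_\lambda\lesssim\bar Z.\tag{6}$$

For (a), take $Z_\lambda=\mu_\Gamma(\operatorname{supp}\psi_\lambda)$ and $\bar Z=q_h$. Only fine wavelets contribute to $v$ on $\Gamma$, and $\sum_{\rm fine}\psi_\lambda(x)^2\lesssim\sum_{j\ge j_0}2^{-2j\sigma}\lesssim h^{2\sigma}$. By the Cauchy–Schwarz inequality,
$$v(x)^2\lesssim h^{2\sigma}\sum_{\rm fine}\mathbf 1_{\operatorname{supp}\psi_\lambda}(x)\langle v,\tilde\psi_\lambda\rangle^2,\qquad x\in\Gamma.$$
Integrate this against $\mu_\Gamma$ and use (6).

For (b), let $Z_\lambda$ be the indicator that $\Gamma$ meets $\operatorname{supp}\psi_\lambda$, and take $\bar Z=p_h$. The function $G=\sum_{\rm fine}Z_\lambda\langle v,\tilde\psi_\lambda\rangle\psi_\lambda$ equals $v$ on $\Gamma$. By (S1) and (6), $\|G\|^2\lesssim p_h$. ∎

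## 3 Persistency of Excitation over a Fixed Window

### 3.1 Functions That Oscillate along the Flow

Suppose that $S$ contains no equilibrium, and fix $\Delta>0$. Lemma 6 in the Appendix provides finitely many disjoint flow boxes
$$\Phi_i:[0,\rho]\times[-2,2]^{d-1}\to X,$$
where $\rho\le1$ is a power of two. We call $\Phi_i([0,\rho]\times\{y\})$ a *line*. It is a *central line* if $y\in[-1,1]^{d-1}$ and $\Phi_i(0,y)\in S$. Every window of length $\Delta$ that starts in $S$ traverses a whole central line.

Choose a Daubechies wavelet $\theta\in C^r(\mathbb R)$ that is orthogonal to polynomials of degree at most $r$ and is supported in $[0,R]$, with $R$ a power of two [9]. Divide $[0,\rho]$ into $2^{d-1}$ equal slabs, labeled by $e\in\{0,1\}^{d-1}$. For $n\in\{1,2,4,\dots\}$, divide each slab into $n$ equal intervals. Let $\theta^n_{e,k}$ be the copy of $\theta$ rescaled from $[0,R]$ to the $k$th interval of slab $e$ and normalized in $L^2$. These are distinct members of one wavelet basis, so they are orthonormal as $n,e,k$ all vary.

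Choose $\chi\in C_c^\infty((-1,1)^{d-1})$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]^{d-1}$. A *column* at scale $n$ is a pair $c=(i,z)$ with $z\in\mathbb Z^{d-1}$ and $|z|_\infty\le n$. Its parity, cell, and cutoff are
$$e=z\bmod2,\qquad Q_c=n^{-1}\big(z+(-1,1)^{d-1}\big),\qquad\chi_c(y)=\chi(ny-z).$$
The column *covers* a line of box $i$ if $|ny-z|_\infty\le\frac12$. In that case $\chi_c(y)=1$. Every central line is covered by some column. Let $\mathcal C_n$ be the set of columns that cover a central line.

Assign to each $c\in\mathcal C_n$ a *resolution* $n_c\ge n$, which is a power of two, and a vector $u_c\in\mathbb R^{n_c}$. Define $v\in C^r(X)$ to be zero outside the boxes and
$$v(\Phi_i(\tau,y))=\sum_{c=(i,z)\in\mathcal C_n}\chi_c(y)\sum_{k=1}^{n_c}u_{c,k}\,\theta^{n_c}_{e,k}(\tau).\tag{7}$$
Within a box, columns of equal parity have disjoint cells, and columns of different parity use different slabs. Hence no two terms of (7) are nonzero at the same point, and
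$$\int_0^\rho v(\Phi_i(\tau,y))^2d\tau=\sum_{c=(i,z)\in\mathcal C_n}\chi_c(y)^2|u_c|^2.\tag{8}$$
For $G\in\mathcal H$, let $g_c(y)\in\mathbb R^{n_c}$ be the vector with entries $\int_0^\rho G(\Phi_i(\tau,y))\theta^{n_c}_{e,k}(\tau)\,d\tau$.

**Lemma 3.** *We have $\#\mathcal C_n\lesssim M(1/n)/n$. Suppose that the columns in $\mathcal C\subseteq\mathcal C_n$ share a resolution $n'$, and let $v_{\mathcal C}$ be their contribution to (7). Then, for any points $y_c\in Q_c$,*
$$\|v_{\mathcal C}\|^2\lesssim(n')^{2s}n^{1-d}\sum_{c\in\mathcal C}|u_c|^2,\tag{9}$$
$$\sum_{c\in\mathcal C}|g_c(y_c)|^2\lesssim(n')^{-2\sigma-1}\|G\|^2.\tag{10}$$

**Proof.** Fix a box and a parity. For each such column of $\mathcal C_n$, choose a central line that it covers and $n$ equally spaced points on that line. These points lie in $S$ and have mutual distances $\gtrsim1/n$. This gives the bound on $\#\mathcal C_n$.

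The terms of (7) do not overlap, and each derivative costs a factor $O(n')$. Thus $\|v_{\mathcal C}\|_{H^k}^2\lesssim(n')^{2k}n^{1-d}\sum|u_c|^2$ for $k=0$ and $k=r$. Now (S2) gives (9).

For (10), let $I$ be the interval that carries $\theta^{n'}_{e,k}$. Its length is $\ell=\rho2^{1-d}/n'$. Enclose $I\times\{y_c\}$ in a cube $Q\subset I\times\overline{Q_c}$ of side $\ell$. Within each box these cubes have disjoint interiors. The vanishing moments and the bound $\|\theta^{n'}_{e,k}\|_{L^1}^2\le\ell$ give
$$|g_c(y_c)_k|^2\le\ell\inf_{\deg\pi<s}\|G\circ\Phi_i-\pi\|^2_{L^\infty(Q)}.$$
Sum over $c$ and $k$, and apply (S3). ∎

### 3.2 The Optimal Finite Dimensional Subspaces

**Theorem 1.** *(a) If $S$ contains an equilibrium, no subspace of dimension at least two satisfies (1), for any norm and any $\Delta$.*

*(b) If $S$ contains no equilibrium, then for each fixed $\Delta>0$ and all $N\ge1$,*
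$$\alpha_N(\Delta)\asymp\frac{N^{-2\sigma}}{M(1/N)},\qquad\inf_{\dim\mathcal V=N}K_\Delta(\mathcal V)\asymp\Big(\frac{M(1/N)}N\Big)^{1/2}.$$

**Proof.** In (a), some nonzero $v\in\mathcal V$ vanishes at the equilibrium. The integral of $v^2$ over a window tends to zero as the starting point of the window approaches the equilibrium.

For (b), we first prove the bounds that hold for every $\mathcal V$. Since $\alpha\le\bar{\mathfrak K}^2$ and $K_\Delta\ge1$, we may take $N$ large. Let $L=\max\{\Delta,1\}$ and $h=C_0L/N$. The trajectory is dense in $S$, so it contains $M(h)$ points with mutual distances at least $h/2$. Choose one of them uniformly at random. Let $\Gamma$ be the window that starts there, with its normalized time measure $\mu_\Gamma$.

The maps $f_{-\tau}$, $0\le\tau\le\Delta$, are uniformly Lipschitz. Each set $f_{-\tau}B(x,h)$ therefore contains $O(1)$ starting points. The union of these sets is covered by $O(1/h)$ balls of radius $O(h)$, so it contains $O(1/h)$ starting points. Hence
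$$q_h\lesssim\frac1{M(h)},\qquad p_h\lesssim\frac1{hM(h)}.$$
Lemma 2(a) gives the upper bound on $\alpha_N$. Lemmas 2(b) and 1(b) give the lower bound on $K_\Delta$.

For the opposite bounds, let $n$ be a power of two. For $a\in\mathbb R^n$, let $v^n_a$ be the function (7) with $n_c=n$ and $u_c=a$ for every column. By Lemma 3,
$$\|v_a^n\|^2\lesssim n^{2\sigma}M(1/n)|a|^2.\tag{11}$$
Take $N\le n<2N$ and $\mathcal V=\{v^n_a:a\in\mathbb R^N\times\{0\}\}$. Each window traverses a central line, on which the integral of $(v^n_a)^2$ is at least $|a|^2$ by (8). Thus $\dim\mathcal V=N$, and (11) gives the lower bound on $\alpha_N$.

Let this line have coordinate $y$, and let $c$ be a column that covers it. Define $\mathcal A(G)=v^n_a$, where $a$ retains the first $N$ entries of $g_c(y)$. If $G=v^n_{a'}$, then $g_c(y)=a'$. So $\mathcal A$ is a linear projection onto $\mathcal V$ that uses only the given window, and it satisfies (4) with $K=\|\mathcal A\|$. By (10) and (11), $\|\mathcal A\|^2\lesssim M(1/n)/n$. ∎

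### 3.3 A Largest Spectral Space

In [1] it is proposed to obtain an infinite dimensional PE space from the norm $\|T^{-1}g\|$, where $T$ is compact, positive, and injective. Condition (1) cannot hold with this norm. Along the orthonormal eigenvectors of $T$, the norm tends to infinity, while the middle term of (1) tends to zero by compactness. As in [6], we use a weaker norm instead.

**Theorem 2.** *Suppose that $S$ contains no equilibrium, and fix $\Delta>0$. There are an infinite dimensional closed subspace $\mathcal V\subseteq\mathcal H_S$ and a compact, self-adjoint, positive, injective operator $T$ on $\mathcal V$ such that (1) holds with $\|g\|_{\mathcal V}^2=\langle Tg,g\rangle$. The eigenvalues of $T$, in nonincreasing order, satisfy*
$$\lambda_N(T)\asymp\frac{N^{-2\sigma}}{M(1/N)}.$$
*Conversely, let $T$ be any compact, self-adjoint, positive operator on an infinite dimensional closed subspace of $\mathcal H$. If the lower inequality in (1) holds with $\|g\|_{\mathcal V}^2=\langle Tg,g\rangle$, then $\gamma_1\lambda_N(T)\lesssim N^{-2\sigma}/M(1/N)$.*

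**Proof.** For the converse, the span of the first $N$ eigenvectors has excitation level at least $\gamma_1\lambda_N(T)/\Delta$. Theorem 1 then gives the bound.

Let $\mathcal W$ consist of the finite sums $g=\sum_nv^n_{a_n}$ over powers of two, and write $|a|^2=\sum|a_n|^2$. Different scales are orthogonal on every line. By (8), the integral of $g^2$ is at most $2^{d-1}|a|^2$ on any line and at least $|a|^2$ on a central line. A window contains at most $\Delta/\rho+2$ whole or partial passages through the boxes. Therefore
$$|a|^2\le\langle T_\phi(t,t+\Delta)g,g\rangle\le C|a|^2\quad\text{for all }t\ge0.\tag{12}$$

In particular, the quadratic forms of any two windows agree on $\mathcal W$ up to the factor $C$. The projection $\Pi_S$ does not change values on $S$, so this comparison holds on $\Pi_S\mathcal W$. By continuity it holds on the closure $\mathcal V$ of $\Pi_S\mathcal W$. This is (1) for the compact operator $T=\Pi_{\mathcal V}T_\phi(0,\Delta)|_{\mathcal V}$.

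If $Tg=0$, then $g$ vanishes on every window and hence on $S$. Since $g\in\mathcal H_S$, this forces $g=0$.

Finally, (11) and (12) show that $\{\Pi_Sv^n_a:a\in\mathbb R^n\}$ has dimension $n$, and that $\langle Tg,g\rangle\gtrsim n^{-2\sigma}M(1/n)^{-1}\|g\|^2$ on it. The max-min principle gives the lower bound on the eigenvalues. The upper bound follows from the converse statement. ∎

**Observations:**

1. If $M(h)\asymp h^{-D}$, the optimal level has order $N^{-(2s-d+D)}$, and the optimal constant for one window has order $N^{(D-1)/2}$. The latter is bounded only when $D=1$.
2. The subspaces constructed here and in Section 4 show that the obstructions are sharp. They are highly oscillatory, and we make no claim about how well they approximate a given target.

## 4 Persistency of Excitation over Long Windows

In this section $X$ is compact, and $f_t$ is an Anosov flow that preserves a smooth volume, normalized so that $\operatorname{vol}(X)=1$. Geodesic flows of compact negatively curved manifolds are examples. Almost every trajectory is dense, and then $S=X$ and $M(h)\asymp h^{-d}$. All constants in this section depend only on $X$, $\mathcal H$, and $F$. For a closed orbit $\Gamma$, we let $\mu_\Gamma$ be its invariant probability measure.

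### 4.1 Short Closed Orbits

A dense trajectory follows each closed orbit for arbitrarily long times, so a window of any length may see little more than one short curve. To use this we need short closed orbits that are evenly spread. Weighting closed orbits by their unstable Jacobians is a classical way to recover volume [10], and effective versions are given in [11]. We need only an upper bound at small scales, which can be proved without a mixing rate.

**Lemma 4.** *There is a constant $C_1$ such that, for all large $N$, some random closed orbit $\Gamma$ of period at most $C_1\log N$ satisfies*
$$\mathbb E\,\mu_\Gamma(B(x,h))\lesssim h^d\quad\text{for all }x\in X\text{ and }h\ge1/N.$$

**Proof.** By covering larger balls, it suffices to treat $h=1/N$. We use the distances $\operatorname{dist}_t$ and the balls $B_t$ defined in Section 7.3. Fix $\epsilon>0$ so small that (A2) and (A3) apply with radii $\epsilon$ and $4\epsilon$. Fix $\eta\in(0,1)$ with $2\eta\|F\|_\infty\le\epsilon$.

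For $t\ge4$, let $Y_t$ be the set of points that have a period, not necessarily least, in $[t-\eta,t+\eta]$. By (A1) there is an $\epsilon'>0$, independent of $t$, such that every point of
$$R_t=\{x:\operatorname{dist}(x,f_tx)\le\epsilon'\}$$
lies within $\operatorname{dist}_t$-distance $\epsilon$ of a point of $Y_t$.

Choose $k_0$ so that among any $k_0+1$ points of $X$, two are $\epsilon'$-close. Put $t_1=(2/\kappa)\log N$, with $\kappa$ from (A2), and take $N$ so large that $t_1\ge4$. For every $x$, two of the points $x,f_{t_1}x,\dots,f_{k_0t_1}x$ are $\epsilon'$-close. Since volume is invariant, some $t\in\{t_1,\dots,k_0t_1\}$ has $\operatorname{vol}(R_t)\ge k_0^{-2}$. Fix this $t$.

Let $E\subset Y_t$ be a maximal set whose mutual $\operatorname{dist}_t$-distances exceed $3\epsilon$. For $\xi\in E$, fix a period $P_\xi\in[t-\eta,t+\eta]$ and put $w_\xi=1/J^u_{P_\xi}(\xi)$. The Jacobian over a period is the same at all points of a closed orbit. Hence (A3) gives
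$$\operatorname{vol}B_t(\xi,4\epsilon)\asymp w_\xi\asymp\operatorname{vol}B_{t+1}(f_b\xi,\epsilon)\quad\text{for all }b\in\mathbb R.\tag{13}$$
The balls $B_t(\xi,4\epsilon)$ cover $R_t$, so $W=\sum_Ew_\xi\gtrsim1$. Let $\Gamma$ be the orbit of a point $\xi\in E$ chosen with probability $w_\xi/W$.

Fix $b\in[0,t+1]$. We claim that the balls $B_{t+1}(f_{b-t/2}\xi,\epsilon)$, $\xi\in E$, are disjoint. Suppose that those of $\xi$ and $\xi'$ meet. Then the two orbits are $2\epsilon$-close during the interval $I=[b-t/2,\,b+t/2+1]$. For each $\tau\in[0,t]$ there is a $k\in\{-1,0,1\}$ with $\tau+kP_\xi\in I$. By periodicity,
$$\operatorname{dist}(f_\tau\xi,f_\tau\xi')\le2\epsilon+|P_\xi-P_{\xi'}|\,\|F\|_\infty\le3\epsilon.$$
Thus $\xi=\xi'$, which proves the claim.

Let $U=\bigcup_{0\le\tau\le1}f_\tau B(x,h)$, and suppose that $f_b\xi\in U$. Since $e^{-\kappa t/2}\le h$, fact (A2) places the set $f_{t/2}B_{t+1}(f_{b-t/2}\xi,\epsilon)$ within distance $O(h)$ of the arc $\{f_\tau x:|\tau|\le2\}$. This neighborhood of the arc has volume $O(h^{d-1})$. Disjointness, invariance of volume, and (13) give
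$$\sum_{\xi\in E}w_\xi\mathbf 1_U(f_b\xi)\lesssim h^{d-1}.$$

Integrate over $b\in[0,t+1]$ and divide by $(t-1)W$. It follows that the invariant measure $\bar\mu=\mathbb E\mu_\Gamma$ satisfies $\bar\mu(U)\lesssim h^{d-1}$. Since $F$ has no zeros, $U$ contains $\gtrsim1/h$ disjoint translates of $B(x,h)$ under the flow. Therefore $\bar\mu(B(x,h))\lesssim h^d$. ∎

### 4.2 Subspaces for Logarithmic Windows

In Section 3, every column carries all $N$ coefficients. We now spread them over $m$ columns, which lowers the frequency from $N$ to $N/m$. This fails for a column that is revisited within one window. When $m$ is a small multiple of $\log N$, however, there are few such columns.

**Lemma 5.** *There are constants $c_1>0$ and $N_0\ge e^{1/c_1}$ with the following property. Let $N\ge N_0$ and $1\le m\le c_1\log N$ be powers of two, and put $n=N/m$. There is a linear map $a\mapsto v_a$ from $\mathbb R^N$ to $\mathcal H$ such that*
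$$\|v_a\|\lesssim n^s|a|,\tag{14}$$
$$\frac1{2m}\int_0^{2m}v_a(f_\tau x)^2d\tau\ge\frac12|a|^2,\tag{15}$$
$$\Big|\int Gv_a\,d\mu\Big|\lesssim n^{-\sigma}N^{-1/2}\|G\|\,|a|\tag{16}$$
*for all $x\in X$, all $G\in\mathcal H$, and all invariant probability measures $\mu$.*

**Proof.** We use the boxes of Section 3.1 with $S=X$ and $\Delta=1$. Then $\#\mathcal C_n\asymp n^{d-1}$.

*Recurrent columns.* Call $c=(i,z)$ *recurrent* if $f_P\Phi_i(0,y)=\Phi_i(0,y')$ for some $y,y'\in Q_c$ and $0<P\le2m$. Call the other columns *ordinary*.

Such a return has $P>\rho$ and closes up to within $O(1/n)$. For large $N$, fact (A1) and transversality give a closed orbit of period at most $2m+1$ that crosses the base of box $i$ within $O(1/n)$ of $y$. Each such orbit crosses the bases at most $(2m+1)/\rho$ times, so it accounts for $O(m)$ columns. By (A4), the number of recurrent columns is $O(me^{Cm})$. We fix $c_1$ so that this is $O(N^{1/2})$.

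*Definition of $v_a$.* For each column, draw an independent $16n\times N$ matrix $A_c$ with independent centered Gaussian entries of variance $1/n$. Any $m$ of these matrices stack to a $16N\times N$ matrix. By (G), a given set $\mathcal D$ of $m$ columns satisfies
$$4m|a|^2\le\sum_{c\in\mathcal D}|A_ca|^2\le36m|a|^2\quad\text{for all }a\in\mathbb R^N,\tag{17}$$
except with probability at most $2e^{-N/2}$. There are $e^{O(\log^2N)}$ such sets. For large $N$ we can therefore fix the matrices so that (17) holds for all of them.

Define $v_a$ by (7). On ordinary columns take $n_c=16n$ and $u_c=A_ca$. On recurrent columns take $n_c=N$ and $u_c=a$.

*Proof of (14).* Averaging (17) over $\mathcal D$ gives $\sum_c|A_ca|^2\le36\,\#\mathcal C_n|a|^2$. Apply (9) to the two kinds of columns separately:
$$\|v_a\|^2\lesssim n^{2s}\big(1+m^{2s}n^{1-d}N^{1/2}\big)|a|^2\lesssim n^{2s}|a|^2.$$

*Proof of (15).* The window traverses a central line in each of its $2m$ unit subintervals. Assign to each of these passages a column that covers it. No ordinary column is assigned twice. Hence either $m$ passages are assigned recurrent columns, or $m$ passages are assigned distinct ordinary columns. In both cases, (8) and (17) show that the integral is at least $m|a|^2$.

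*Proof of (16).* In box $i$, the invariant measure $\mu$ has the form $d\tau\otimes\nu_i(dy)$. Put $\nu_c=\nu_i(Q_c)$. Then $\sum_c\nu_c\le2^{d-1}/\rho$.

If $c$ is ordinary, the sets $f_{k\rho}\Phi_i([0,\rho)\times Q_c)$, $0\le k<2m/\rho$, are disjoint. Each has measure $\rho\nu_c$, so $\nu_c\le1/(2m)$. By (17), the $m$ largest of the numbers $|A_ca|^2$ sum to at most $36m|a|^2$, and each remaining one is at most $36|a|^2$. Consequently
$$\sum_{\rm ordinary}\nu_c^2|A_ca|^2\le\frac{36m|a|^2}{(2m)^2}+\frac{36|a|^2}{2m}\sum_c\nu_c\lesssim\frac{|a|^2}m.$$

Let $y_c$ maximize $|g_c(y)|$ over $\operatorname{supp}\chi_c$. Integrating first in $\tau$ gives
$$\Big|\int Gv_a\,d\mu\Big|\le\sum_c\nu_c|u_c|\,|g_c(y_c)|.$$
Apply the Cauchy–Schwarz inequality and (10) to each kind of column. The right side is at most a constant times
$$\big(n^{-\sigma-1/2}m^{-1/2}+N^{-\sigma-1/2}\big)\|G\|\,|a|.$$
Since $nm=N$, this proves (16). ∎

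### 4.3 The Optimal Excitation Level

**Theorem 3.** *Let $\phi$ be a dense trajectory of a volume preserving Anosov flow. Then, uniformly in $N\ge2$ and $\Delta\ge1$,*
$$\alpha_N(\Delta)\asymp\Big(\frac{\min\{\Delta,\log N\}}N\Big)^{2s}.$$

**Proof.** For the upper bound we may take $N$ large. Apply Lemma 2(a) to the random closed orbit of Lemma 4, with $L=C_1\log N$. Here $q_h\lesssim h^d$, so (5) gives
$$\alpha_N(\Delta)\lesssim h^{2\sigma+d}\asymp(\log N/N)^{2s}$$
for every $\Delta$.

If $\Delta\le\log N$, apply Lemma 2(a) instead with $L=\Delta$, to a window whose starting point is distributed according to volume. Its expected time measure is volume, so again $q_h\lesssim h^d$. This gives $\alpha_N(\Delta)\lesssim(\Delta/N)^{2s}$.

For $1\le\Delta<2$, the lower bound follows from (5) and Theorem 1 with window length one. For $\Delta\ge2$, let $N'$ be the least power of two with $N'\ge\max\{N,N_0\}$. Let $m$ be the largest power of two not exceeding $\min\{\Delta/2,c_1\log N'\}$. Apply Lemma 5 with $N'$ and $m$. The resulting map is injective by (15). For any $N$-dimensional subspace $\mathcal V$ of its range, (14), (15), and (5) give $\alpha(\mathcal V,\Delta)\gtrsim(m/N')^{2s}$. This has the required order. ∎

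### 4.4 The Optimal Error Constant

**Theorem 4.** *Consider a volume preserving Anosov flow, and let $K_N^*=N^{(d-1)/2}(\log N)^{-d/2}$ for $N\ge2$.*

*(a) For each $N$ there is an $N$-dimensional subspace $\mathcal V$ that is PE along every trajectory and satisfies $K(\mathcal V,\phi)\lesssim K_N^*$ for every trajectory $\phi$.*

*(b) For every $N$-dimensional subspace $\mathcal V$, there is a closed orbit along which every estimator has error constant $\gtrsim K_N^*$.*

*(c) There is a residual set of initial conditions whose trajectories are dense and satisfy $K(\mathcal V,\phi)\gtrsim K_N^*$ for all $N$ and all $N$-dimensional PE subspaces $\mathcal V$.*

**Proof.** For (a), choose $N'$ as in the last proof, and let $m$ be the largest power of two not exceeding $c_1\log N'$. Put $n=N'/m$. Let $\mathcal V$ be an $N$-dimensional subspace of the range of the map in Lemma 5. It is PE along every trajectory by (15).

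Let $\mu$ be an invariant probability measure, and write $\Pi^\mu G=v_a$. Integrating (15) against $\mu$ and using (16), we find
$$\tfrac12|a|^2\le\int v_a^2\,d\mu=\int Gv_a\,d\mu\lesssim n^{-\sigma}N^{-1/2}\|G\|\,|a|.$$
By (14), $\|\Pi^\mu G\|\lesssim n^{d/2}N^{-1/2}\|G\|\asymp K_N^*\|G\|$. Lemma 1(a) completes the proof of (a).

In (b) and (c) we may take $N$ large. Use the random closed orbit of Lemma 4, with $L=C_1\log N$ and $h=C_0L/N$. If a closed orbit of period at most $L$ meets $B(x,h)$, then $\mu_\Gamma(B(x,2h))\gtrsim h/L$, because the speed is bounded. Markov's inequality gives
$$p_h\lesssim Lh^{d-1}\asymp(K_N^*)^{-2}.$$
By Lemma 2(b), there are a closed orbit $\Gamma$ and a unit vector of $\mathcal V$ that agrees on $\Gamma$ with a function of norm $\lesssim1/K_N^*$. Lemma 1(b) proves (b).

For (c), fix a closed orbit $\Gamma$. The initial conditions for which $\mu_\Gamma$ is a weak limit point of $\mu_t$ as $t\to\infty$ form a $G_\delta$ set. This set contains the weak stable manifold of $\Gamma$, so it is dense by (A5). Intersect these sets over the countably many closed orbits, and intersect the result with the residual set of points that have dense trajectories.

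Along such a trajectory, let $\mathcal V$ be PE, and take the orbit $\Gamma$ found in (b). By Lemma 1(a), the map $\Pi^{\mu_\Gamma}$ satisfies (4) with $K=K(\mathcal V,\phi)$. It depends only on values on $\Gamma$, so Lemma 1(b) applies again. ∎

**Observations:**

1. The limiting factor in (2) is at least of order $(N/\log N)^{2s}$. The optimal order $K_N^*$ is much smaller and does not depend on $s$, but it is still unbounded.
2. Part (c) concerns a residual set, and it makes no assertion about almost every trajectory. However, all dense trajectories have the same PE constants. No bound that is deduced from those constants alone can therefore have smaller order than $K_N^*$.
3. Chaos can help to make a system identifiable from one trajectory [12]. Theorem 3 and Section 5.3 show that it has the opposite effect on excitation that must be uniform over long windows.

## 5 Examples

### 5.1 Example: Spaces of Kernel Translates

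The algorithms in [1] use $\mathcal H_N=\operatorname{span}\{\mathfrak K_{x_1},\dots,\mathfrak K_{x_N}\}$, with distinct centers $x_j\in S$. These spaces can be far from optimal. The reason is that distant sources have low numerical rank, which is the principle behind the fast multipole method [13]. Matérn kernels on $\mathbb R^d$ satisfy the hypothesis on the kernel below.

**Theorem 5.** *Suppose that $X$ and $F$ are real analytic, that $\mathfrak K$ is real analytic off the diagonal, and that $S$ contains two distinct closed orbits. There is a $\beta>0$ such that, for any $N$ distinct centers in $S$,*
$$\sup_{\Delta>0}\alpha(\mathcal H_N,\Delta)\lesssim e^{-2\beta N}.$$
*Along one of the two closed orbits, every estimator has error constant $\gtrsim e^{\beta N}$ relative to $\mathcal H_N$.*

**Proof.** We may assume that $N>4$. Let $2\delta$ be the distance between the two orbits. One of them, say $\Gamma$, is at distance at least $\delta$ from at least $N/2$ centers. Let $\mathcal W$ be the span of the corresponding translates. They are linearly independent, because $\mathcal H$ contains all smooth bump functions.

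Fix $\zeta\in C_c^\infty(X\setminus\Gamma)$ equal to one on $\{x\in S:\operatorname{dist}(x,\Gamma)\ge\delta\}$. For $v=\sum a_j\mathfrak K_{x_j}\in\mathcal W$ and $x\in\Gamma$, the reproducing property gives
$$v(x)=\sum a_j\,\zeta(x_j)\mathfrak K(x,x_j)=\langle v,\zeta\mathfrak K_x\rangle.$$

Fix $\xi\in\Gamma$. The function $(\tau,y)\mapsto\mathfrak K(f_\tau\xi,y)$ is periodic in $\tau$, and it is analytic for $y$ near $\operatorname{supp}\zeta$. By Cauchy's estimates, the Fourier coefficients of $\tau\mapsto\zeta\mathfrak K_{f_\tau\xi}$ decay exponentially in $C^r$, and hence in $\mathcal H$. The $k$th Fourier coefficient of $\tau\mapsto v(f_\tau\xi)$ is thus $O(e^{-\beta'|k|}\|v\|)$, with $\beta'>0$ and the implied constant independent of the centers.

Requiring these coefficients to vanish for $|k|\le N/8$ imposes fewer than $N/2$ real conditions. So some unit vector $v\in\mathcal W$ has $\|v|_\Gamma\|_{C^r(\Gamma)}\lesssim e^{-\beta N}$, where $\beta=\beta'/16$. Extend $v|_\Gamma$ through a fixed tubular neighborhood and multiply by a fixed cutoff. This gives a function $G$ that equals $v$ on $\Gamma$ and has $\|G\|\lesssim e^{-\beta N}$. The two assertions now follow from (5) and Lemma 1(b). ∎

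### 5.2 Example: The Lorenz System

The main example of [1] assumes that a Lorenz trajectory persistently excites each $\mathcal H_N$. For the classical parameters, the Lorenz attractor contains the equilibrium at the origin [14]. If the closure of the trajectory contains the attractor, Theorem 1(a) shows that this assumption fails for every $N\ge2$. The regression estimate may still converge, but its convergence cannot be deduced from (2).

### 5.3 Example: Quasiperiodic Motion

Consider a linear flow with rationally independent frequencies on the torus $\mathbb T^d$, with a translation invariant kernel. Let $\mathcal V$ be spanned by the first $N$ real Fourier modes. By unique ergodicity, the normalized window Gram matrices converge uniformly to the $L^2$ Gram matrix as $\Delta\to\infty$. Hence $\alpha(\mathcal V,\Delta)\asymp N^{-2s/d}$ once $\Delta$ is large enough in terms of $N$. The $L^2$ and native projections onto $\mathcal V$ coincide, so Lemma 1(a) gives $K(\mathcal V,\phi)=1$.

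For a fixed window, Theorem 1 assigns this flow the same optimal order $N^{-2s}$ as a dense Anosov trajectory. Long windows gain a power of $N$ here, while they gain only a power of $\log N$ in Theorem 3.

## 6 Conclusions

For Sobolev native spaces and orbit closures without equilibria, the packing numbers determine the best excitation level and the best recovery constant over a fixed window. They also determine the spectral decay of a largest PE space.

For volume preserving Anosov flows, closed orbits of logarithmic length limit what longer windows can achieve. The error factor in (2) can be lowered to order $N^{(d-1)/2}(\log N)^{-d/2}$, and no further if it is to hold along all trajectories. We have not determined the sharp orders for long windows on dissipative hyperbolic attractors.

## 7 Appendix

### 7.1 Background on Sobolev Spaces

**(S1)** There are a constant $C_w\ge1$ and countable families $\psi_\lambda,\tilde\psi_\lambda\in\mathcal H$ such that
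$$g=\sum\langle g,\tilde\psi_\lambda\rangle\psi_\lambda,\qquad\sum\langle g,\tilde\psi_\lambda\rangle^2\le C_w\|g\|^2,\qquad\Big\|\sum a_\lambda\psi_\lambda\Big\|^2\le C_w\sum a_\lambda^2$$
for all $g\in\mathcal H$ and $a\in\ell^2$. Each index has a level $j\ge0$. A function $\psi_\lambda$ of level $j$ is bounded by $C_w2^{-j\sigma}$ and is supported in a ball of radius $C_w2^{-j}$. Any ball of radius $2^{-j}$ meets at most $C_w$ supports of level $j$.

On $\mathbb R^d$ this is the characterization of $H^s$ by compactly supported orthonormal wavelets of class $C^r$, with those of level $j$ multiplied by $2^{-js}$ [9, 15]. On a compact manifold, take a finite atlas and subordinate cutoffs with $\sum\zeta_k^2=1$. Expand each $\zeta_kg$ in its chart, multiply the expansion by $\zeta_k$, and sum over $k$.

**(S2)** For $g\in H^r(X)$, the interpolation inequality $\|g\|\lesssim\|g\|_{L^2}^{1-s/r}\|g\|_{H^r}^{s/r}$ holds.

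**(S3)** Let cubes $Q$ of side $\ell\le1$ have disjoint interiors and lie in a fixed box $\Omega\subset\mathbb R^d$. Then
$$\sum_Q\inf_{\deg\pi<s}\|g-\pi\|_{L^\infty(Q)}^2\lesssim\ell^{2\sigma}\|g\|^2_{H^s(\Omega)},$$
where $\pi$ ranges over polynomials. Indeed, the Bramble–Hilbert lemma for integer or fractional $s$ [16], the Sobolev embedding, and scaling bound each term by $C\ell^{2\sigma}|g|_{H^s(Q)}^2$. The squared seminorms sum to at most $|g|^2_{H^s(\Omega)}$.

### 7.2 Background on Flow Boxes

The following is a smooth version of the cross section construction of Bowen and Walters [17].

**Lemma 6.** *Let $S$ be compact, positively invariant, and free of equilibria, and let $\Delta>0$. There are a power of two $\rho\le1$ and finitely many smooth embeddings $\Phi_i:[0,\rho]\times[-2,2]^{d-1}\to X$ with disjoint images and with $\Phi_i(\tau,y)=f_\tau\Phi_i(0,y)$, such that the following holds. For each $x\in S$, we have $f_\tau x=\Phi_i(0,y)$ for some $i$, some $\tau\in[0,\Delta-\rho]$, and some $y\in[-1,1]^{d-1}$.*

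**Proof.** By compactness, there are finitely many closed discs $D_j$ transverse to $F$ such that every orbit starting in $S$ meets one of them at a time in $(0,\Delta/3)$. Enlarge each to a transverse disc $D_j'$. Choose $0<\eta<\Delta/3$ so that $(\tau,y)\mapsto f_\tau y$ embeds each $[0,\eta]\times D_j'$.

We replace the discs, one at a time, by disjoint transverse cubes. For $y\in D_j$, the arc $\{f_\tau y:0\le\tau\le\eta\}$ meets the cubes already constructed only finitely often. So there are an open interval $I_y\subset(0,\eta)$ and a closed coordinate cube $Q_y\subset D'_j$ centered at $y$ such that $f_\tau Q_y$ misses those cubes for all $\tau\in I_y$. Cover $D_j$ by finitely many of the concentric cubes of half the size. Choose distinct times $\tau_y\in I_y$ for them, and add the cubes $f_{\tau_y}Q_y$ to the collection.

The resulting cubes are disjoint, and every orbit starting in $S$ meets the central half of one of them before time $2\Delta/3$. Flowing them for a sufficiently small dyadic time $\rho<\Delta/3$ gives the boxes. ∎

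### 7.3 Background on Anosov Flows and Gaussian Matrices

A flow without equilibria on a compact manifold is Anosov if $TX=\mathbb RF\oplus E^s\oplus E^u$ invariantly, where $E^s$ is contracted exponentially in forward time and $E^u$ in backward time. Put
$$\operatorname{dist}_t(x,y)=\max_{0\le\tau\le t}\operatorname{dist}(f_\tau x,f_\tau y),$$
and let $B_t(x,\epsilon)$ be the closed ball for this distance. Let $J^u_t(x)$ be the absolute Jacobian of $Df_t$ on $E^u_x$.

The following facts hold for smooth volume preserving Anosov flows on connected manifolds. Fact (A3) is the volume lemma of Bowen and Ruelle [18]. For the others see [19, 20].

**(A1)** For each $t_0>0$ there are $\epsilon_0,C>0$ with the following property. If $t\ge t_0$ and $\epsilon=\operatorname{dist}(x,f_tx)\le\epsilon_0$, then there are $\xi$ and $P$ with $f_P\xi=\xi$, $|P-t|\le C\epsilon$, and $\operatorname{dist}_t(x,\xi)\le C\epsilon$.

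**(A2)** There are $\epsilon_0,\kappa,C>0$ with the following property. If $\operatorname{dist}(f_\tau x,f_\tau y)\le\epsilon_0$ for $|\tau|\le t$, then $\operatorname{dist}(y,f_bx)\le Ce^{-\kappa t}$ for some $|b|\le1$.

**(A3)** For each sufficiently small fixed $\epsilon>0$, we have $\operatorname{vol}B_t(x,\epsilon)\asymp1/J^u_t(x)$, uniformly in $x$ and $t\ge0$.

**(A4)** There is a constant $C$ such that at most $Ce^{Ct}$ closed orbits have period at most $t$.

**(A5)** The weak stable manifold of each closed orbit is dense. The points with dense forward orbit form a residual set of full volume.

We also use the following case of the bound of Davidson and Szarek [21, Theorem II.13].

**(G)** With probability at least $1-2e^{-N/2}$, all singular values of a $16N\times N$ matrix with independent standard Gaussian entries lie in $[2\sqrt N,6\sqrt N]$.
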